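\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Ramsey-Sidorenko Thresholds and Subgraph Counts for Graphs with a Feedback Vertex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Motivated by codes over metric spaces, Waite and Aydin asked for which graphs $H$, and up to which threshold exponent $a$, every graph of order $n$ and independence number $\alpha\ll n^a$ has $H$-homomorphism density $\Omega(\alpha^{-e(H)})$. We settle both parts of this question when each block of $H$ is complete or has a feedback vertex, that is, a vertex lying on all of its cycles. The threshold is $1$ if $H$ is bipartite, $k/(k+1)$ if $H$ is triangle-free with odd girth $2k+1$, and $1/(\omega-1)$ if $H$ has clique number $\omega\geq3$. The same counting scheme proves the Kohayakawa--Nagle--R\"odl--Schacht conjecture for every graph with a feedback vertex. Finally, if $H$ has girth $2k+1$ and each of its blocks has a feedback vertex, we show that the Ramsey number $r(H,K_t)$ is $t^{1+1/k+o(1)}$.
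\end{abstract}

\section{Introduction}

A code of distance $d$ in a finite metric space $M$ is a set of points whose pairwise distances are at least $d$. Joining two points when they are closer than $d$ gives the proximity graph of $M$, and the codes are its independent sets. Every graph arises in this way, from a metric with nonzero values $1$ and $2$. In this language the Gilbert-Varshamov bound is Tur\'an's theorem: a graph with few edges has a large independent set. Waite and Aydin \cite{WA} asked what can be said when edges are replaced by copies of another fixed graph.

Graphs are finite and simple. We write $v(G)$, $e(G)$, $\alpha(G)$ and $\omega(G)$ for the order, number of edges, independence number and clique number of $G$, and $\hom(H,G)$ for the number of homomorphisms from $H$ to $G$. The Ramsey number $r(H,K_t)$ is the least $n$ such that every graph of order $n$ contains $H$ or has an independent set of size $t$. In asymptotic statements $H$ is fixed.

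Following \cite{WA}, a graph $H$ with at least one edge is \textit{Ramsey-Sidorenko} if there are $a\in(0,1]$ and $C_H>0$ such that every graph $G$ of order $n$ satisfies
\begin{equation}\label{eq:RS}
\alpha(G)\geq C_H\min\left\{n^a,\left(\frac{n^{v(H)}}{\hom(H,G)}\right)^{1/e(H)}\right\}.
\end{equation}
The second term is infinite if $\hom(H,G)=0$. The supremum of the admissible $a$ is the \textit{threshold} $a_0(H)$. Waite and Aydin conjectured that all graphs are Ramsey-Sidorenko and asked for the general form of $a_0(H)$. They noted that Sidorenko graphs have threshold $1$. For cliques, the next two theorems together give $a_0(K_s)=1/(s-1)$.

\begin{theorem}[Bohman-Mubayi \cite{BM}; see also \cite{Post}]\label{thm:BM}
For each $s\geq2$ there are $C,c>0$ such that every graph $G$ of order $n\geq Ct^{s-1}$ with $\alpha(G)\leq t$ satisfies $\hom(K_s,G)\geq cn^st^{-\binom s2}$.
\end{theorem}

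\begin{theorem}[Brada\v{c} \cite{Bradac}]\label{thm:Bradac}
For each $s\geq3$ we have $r(K_s,K_t)=\Omega\bigl(t^{s-1}/(\log t)^{2s-4}\bigr)$.
\end{theorem}

A \textit{feedback vertex} of a graph is a vertex whose deletion leaves a forest. Cycles, generalized theta graphs, and all subdivisions of the join of a vertex with a forest have one. A \textit{block} is a maximal connected subgraph with no cut vertex of its own, and the \textit{odd girth} is the length of a shortest odd cycle. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $H$ be a graph with at least one edge, each of whose blocks is complete or has a feedback vertex. Then $H$ is Ramsey-Sidorenko, and
\[
a_0(H)=\begin{cases}
1&\text{if $H$ is bipartite},\\
k/(k+1)&\text{if $H$ has odd girth $2k+1\geq5$},\\
1/(\omega(H)-1)&\text{if $H$ contains a triangle}.
\end{cases}
\]
In the last two cases \eqref{eq:RS} holds with $a=a_0(H)$.
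\end{theorem}

For the nonbipartite graphs in this class there is thus no intermediate range of exponents. As soon as the independence number is small enough to force one homomorphic image of $H$, it forces as many, up to a constant factor, as a random graph of density $1/\alpha(G)$ is expected to have copies.

Inequality \eqref{eq:RS} is closely related to a conjecture of Kohayakawa, Nagle, R\"odl and Schacht \cite{KNRS}. A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. It is \textit{$p$-locally dense} if $\int_{S\times S}W\geq p|S|^2$ for all measurable $S$. The conjecture asserts, in an equivalent form \cite[Lemma 2.6]{BSW}, that every such graphon satisfies
\[
t(H,W):=\int\prod_{uv\in E(H)}W(z_u,z_v)\,dz\geq p^{e(H)}.
\]
By the Motzkin-Straus theorem \cite{MS}, a graph $G$ with a loop added at each vertex is $1/\alpha(G)$-locally dense. So the conjecture for $H$ implies \eqref{eq:RS} with $a=1/e(H)$, but it does not locate the threshold.

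\begin{theorem}\label{thm:KNRS}
If $H$ has a feedback vertex, then $t(H,W)\geq p^{e(H)}$ for every $p$-locally dense graphon $W$.
\end{theorem}

This contains the known cases of odd cycles \cite{Reiher}, unicyclic graphs and cycles with a chord \cite{JLee}, and generalized theta graphs \cite{Adv}. Among the other known cases are cographs \cite{HLee} and graphs whose blocks are cliques or cycles \cite{Adv}.

When a shortest cycle is odd, we can also determine the exponent at which $H$ itself must appear as a subgraph.

\begin{theorem}\label{thm:Ramsey}
Let $k\geq1$, and suppose that every block of $H$ has a feedback vertex. If $H$ has girth at least $2k+1$, then $r(H,K_t)=O(t^{1+1/k})$. If $H$ has girth exactly $2k+1$, then $r(H,K_t)=t^{1+1/k+o(1)}$.
\end{theorem}

For cycles the upper bound is classical \cite{EFRS}, and logarithmic improvements are known \cite{LZ,Sudakov}. That $1+1/k$ is the right exponent for $C_{2k+1}$ was suggested by Conlon, Mattheus, Mubayi and Verstra\"ete \cite{CMMV}. They proved lower bounds with exponents $10/7$ for $C_5$ and $5/4$ for $C_7$, and Campos, Jenssen, Michelen, Pfender and Sahasrabudhe \cite{CJMPS} obtained $1+2/(4k-3)$ for $k\geq4$.

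Section \ref{sec:basic} reduces the problems to single blocks. Sections \ref{sec:count}, \ref{sec:dense} and \ref{sec:embed} contain the counting and embedding arguments. Section \ref{sec:upper} constructs the graphs which show that the exponents are sharp, and completes the proofs of Theorems \ref{thm:main} and \ref{thm:Ramsey}.

\section{Basic Results}\label{sec:basic}

For $\theta\geq1$, call $H$ \textit{$\theta$-abundant} if there are $C,c>0$ such that
\[
\hom(H,G)\geq cn^{v(H)}t^{-e(H)}
\]
whenever $G$ has order $n\geq Ct^\theta$ and $\alpha(G)\leq t$.

\begin{remark}\label{rmk:abundant}
A $\theta$-abundant graph is $\theta'$-abundant for all $\theta'\geq\theta$. If it has an edge, then taking $t=\alpha(G)$ shows that it satisfies \eqref{eq:RS} with $a=1/\theta$.
\end{remark}

The two facts in this section follow from standard arguments.

\begin{proposition}\label{prop:glue}
Let $H$ be the union of graphs $H_1$ and $H_2$ which share at most one vertex.
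\begin{enumerate}
\item[(i)] If $H_1$ and $H_2$ are $\theta$-abundant, then so is $H$.
\item[(ii)] $r(H,K_t)\leq r(H_1,K_t)+(2v(H_1)+1)\,r(H_2,K_t)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Both parts are immediate for a disjoint union, so let $u$ be the common vertex.

(i) Let $B$ be the set of vertices of $G$ which are the image of $u$ in fewer than $c'n^{v(H_2)-1}t^{-e(H_2)}$ homomorphisms from $H_2$. If $C$ is large and $c'$ is small, then $|B|<n/2$, as otherwise $G[B]$ would contradict the abundance of $H_2$. Now apply the abundance of $H_1$ to $G-B$, and extend each homomorphism at $u$.

(ii) Let $G$ have the stated order and $\alpha(G)<t$. Let $B$ consist of the vertices $y$ for which some set $Z_y\not\ni y$ of at most $v(H_1)$ vertices meets every copy of $H_2$ with $u$ at $y$. The auxiliary graph on $B$ joining each $y$ to $Z_y\cap B$ has average degree at most $2v(H_1)$. By Tur\'an's theorem it has an independent set $B'$ with $|B'|\geq|B|/(2v(H_1)+1)$. There is no copy of $H_2$ in $G[B']$, so $|B'|<r(H_2,K_t)$. Hence $G-B$ contains $H_1$, and this copy extends to a copy of $H$.
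\end{proof}

Call a graph $G$ \textit{$D$-expanding} if $v(G)\geq D\alpha(G)$ and the vertices of any independent set can be given pairwise disjoint sets of $D$ neighbors each. In particular, such a graph has minimum degree at least $D$.

\begin{lemma}\label{lem:expand}
If $G$ has order $n\geq4t$ and $\alpha(G)\leq t$, then $G$ has a nonempty $D$-expanding induced subgraph for some integer $D\geq n/(2t)$.
\end{lemma}

\begin{proof}
Put $D=\lfloor n/t\rfloor-1$, and let $G'$ be a minimal nonempty induced subgraph with $v(G')\geq(D+1)\alpha(G')$. Suppose an independent set $I$ of $G'$ has fewer than $D|I|$ neighbors in $G'$. Deleting $I$ and its neighbors leaves more than $(D+1)(\alpha(G')-|I|)$ vertices, and lowers the independence number by at least $|I|$. This contradicts minimality. Hall's theorem now gives the required sets of neighbors.
\end{proof}

\section{Subgraph Counts at the Threshold}\label{sec:count}

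In this section we prove the following.

\begin{theorem}\label{thm:count}
Let $k\geq1$, and let $H$ be a $2$-connected graph with a feedback vertex and no odd cycle shorter than $2k+1$. There is $c>0$ such that every graph $G$ of order $n>(4t)^{1+1/k}$ with $\alpha(G)\leq t$ satisfies $\hom(H,G)\geq cn^{v(H)}t^{-e(H)}$.
\end{theorem}

We fix the image of the feedback vertex and estimate partial homomorphism counts along a random walk started there. The bound on $\alpha(G)$ supplies edges between two possible positions of the walk at the same time, but only if loops are allowed. To dispense with the loops, we choose a walk whose possible positions at some time $j\leq k$ span a perfect matching. A step along this matching will do the work of a loop at any later time.

By Lemma \ref{lem:expand} we may replace $G$ by a $D$-expanding induced subgraph of order $N\leq n$, where $D\geq n/(2t)$. The hypothesis gives $(D/2)^{k+1}>N$. For a function $F$ on $V(G)$, let $AF(y)=\sum_{z\sim y}F(z)$.

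For nonnegative random variables $X$ and $Y$, write $X\succeq Y$ if for every $\eps>0$ we have $\Pr(X<cY)\leq\eps$, where $c>0$ depends only on $\eps$, $H$ and $k$. Such relations may be chained, added and multiplied a bounded number of times. We need two more properties.
\begin{enumerate}
\item[(P1)] If $X\succeq\lambda$ for a number $\lambda$, then $\E[X\mid Z]\succeq\lambda$ for any random variable $Z$.
\item[(P2)] If $y$ has law $f$ and takes at most $s$ values, then $f(y)\succeq1/s$.
\end{enumerate}
For (P1), if $\Pr(X<c\lambda)\leq\eps$, then by Markov's inequality $\Pr(X<c\lambda\mid Z)\leq1/2$ with probability at least $1-2\eps$. On that event $\E[X\mid Z]\geq c\lambda/2$. For (P2), note that $\Pr(f(y)<\eps/s)\leq\eps$.

Fix $y_0\in V(G)$ and put $S_0=\{y_0\}$. Given $S_i$, take a maximal matching in $G[S_i]$. If it covers at least half of $S_i$, stop and put $j=i$. Otherwise the uncovered vertices form an independent set. Give them pairwise disjoint sets of $D$ neighbors, called their children, and let $S_{i+1}$ be the set of all these children. Since $(D/2)^i\leq|S_i|\leq D^i$, the process stops with $1\leq j\leq k$.

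Choose $y_j$ uniformly among the vertices covered by the last matching. For $i<j$ let $y_i\in S_i$ be the parent of $y_{i+1}\in S_{i+1}$. For $i\geq j$ let $y_{i+1}$ be a uniformly random neighbor of $y_i$. Write $f_i$ for the law of $y_i$, and put $p_i(y,z)=\Pr(y_{i+1}=z\mid y_i=y)$. We claim that
\begin{equation}\label{eq:transition}
1/p_i(y_i,y_{i+1})\succeq D\qquad(i\geq0).
\end{equation}
For $i\geq j$ this is the minimum degree bound. For $i<j$ the left side equals $f_i(y_i)/f_{i+1}(y_{i+1})$. Here $f_i(y_i)\succeq D^{-i}$ by (P2), while $f_{i+1}\leq2^{j+1}D^{-i-1}$ because a vertex of $S_{i+1}$ has at most $D^{j-i-1}$ descendants in $S_j$.

\begin{lemma}\label{lem:moves}
Let $F:V(G)\to[0,\infty)$ and $\lambda>0$.
\begin{enumerate}
\item[(a)] If $F(y_i)\succeq\lambda f_i(y_i)$, then $AF(y_{i+1})\succeq\lambda Df_{i+1}(y_{i+1})$.
\item[(b)] If $F(y_{i+1})\succeq\lambda$, then $AF(y_i)\succeq\lambda D$.
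\item[(c)] If $F(y_i)\succeq\lambda f_i(y_i)$, then $AF(y_i)+\lambda f_i(y_i)\succeq\lambda D/N$.
\item[(d)] If $F(y_j)\succeq\lambda f_j(y_j)$, then $AF(y_j)\succeq\lambda f_j(y_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) follow from \eqref{eq:transition}, (P1) and the inequalities
\begin{align*}
\frac{AF(y_{i+1})}{f_{i+1}(y_{i+1})}&\geq\E\left[\frac{F(y_i)}{f_i(y_i)\,p_i(y_i,y_{i+1})}\,\middle|\,y_{i+1}\right],\\
AF(y_i)&\geq\E\left[\frac{F(y_{i+1})}{p_i(y_i,y_{i+1})}\,\middle|\,y_i\right].
\end{align*}

For (c), choose $c\leq1$ with $\Pr(F(y_i)<c\lambda f_i(y_i))\leq\eps$. Let $B$ be the set of vertices $y$ with
\[
F(y)\geq c\lambda f_i(y)\qquad\text{and}\qquad AF(y)+\lambda f_i(y)<c\eps\lambda D/N.
\]
Each closed neighborhood in $G[B]$ has $f_i$-mass less than $\eps D/N$. The closed neighborhoods of a maximal independent set of $G[B]$ cover $B$, and there are at most $N/D$ of them. Hence $f_i(B)\leq\eps$. So $AF(y_i)+\lambda f_i(y_i)<c\eps\lambda D/N$ has probability at most $2\eps$.

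For (d), let $y'$ be the partner of $y_j$ in the matching. Then $AF(y_j)\geq F(y')$, the vertex $y'$ has law $f_j$, and $f_j(y')=f_j(y_j)$.
\end{proof}

Let $L$ be a nonempty finite set of nonnegative integers, and put $m=\min L$. Call an integer $i\geq0$ \textit{compatible} with $L$ if, for every $\ell\in L$, the sum $i+\ell$ is even or exceeds $2j$. Call a triple $(F,L,\lambda)$ \textit{good} if
\begin{enumerate}
\item[(I)] $F(y_m)\succeq\lambda f_m(y_m)$;
\item[(II)] $F(y_{m-1})\succeq(\lambda/D)f_{m-1}(y_{m-1})$, provided that $m>j$;
\item[(III)] $F(y_i)\succeq\lambda/N$ for every $i\leq m$ compatible with $L$.
\end{enumerate}
Condition (II) records the option of spending one step on the matching.

\begin{lemma}\label{lem:good}
If $(F,L,\lambda)$ is good, then so is $(AF,L+1,\lambda D)$. If $(F_1,L_1,\lambda_1)$ and $(F_2,L_2,\lambda_2)$ are good and every odd element of $L_1+L_2$ exceeds $2j$, then $(F_1F_2,L_1\cup L_2,\lambda_1\lambda_2/N)$ is good.
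\end{lemma}

\begin{proof}
Consider $AF$, and let $m=\min L$. Condition (I) follows from Lemma \ref{lem:moves}(a). Condition (II) says that
\begin{equation}\label{eq:loop}
AF(y_m)\succeq\lambda f_m(y_m)\qquad\text{if }m\geq j.
\end{equation}
For $m=j$ this is part (d) of that lemma. For $m>j$ it is part (a) applied to condition (II) for $F$.

To check (III), let $i\leq m+1$ be compatible with $L+1$. If $i=m+1$, use (I) and (P2). If $i<m$, then $i+1$ is compatible with $L$, and part (b) applies. If $i=m$, compatibility gives $2m+1>2j$, so $m\geq j$. Then \eqref{eq:loop} and part (c) give
\[
AF(y_m)\succeq AF(y_m)+\lambda f_m(y_m)\succeq\lambda D/N.
\]

For the product, assume that $m=\min L_1\leq\min L_2$. Each condition follows on multiplying the same condition for $F_1$ by $F_2(y_i)\succeq\lambda_2/N$. So it suffices to see that the relevant $i$ is compatible with $L_2$. For $i=m$ this is the hypothesis. For $i=m-1\geq j$ it holds because $i+\ell\geq2m-1>2j$ for all $\ell\in L_2$. In (III) it holds by definition.
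\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:count}]
Let $x$ be a feedback vertex of $H$, of degree $s\geq2$. Since $H$ is $2$-connected, $H-x$ is a tree, and so $e(H)=v(H)-2+s$. Split $x$ into $s$ vertices of degree one. This gives a tree $T$ whose leaves are exactly the copies of $x$. Root $T$ at a vertex $r$ of $H-x$.

For $v\in V(T)$ let $T_v$ be the subtree rooted at $v$, with $e_v$ edges and $s_v$ copies of $x$. Let $L_v$ be the set of distances from $v$ to these copies, and let $\lambda_v=D^{e_v}N^{1-s_v}$. Let $F_v(y)$ count the homomorphisms $T_v\to G$ which send $v$ to $y$ and every copy of $x$ to $y_0$.

We claim that every triple $(F_v,L_v,\lambda_v)$ is good. At a leaf it is $(\mathbf1_{\{y_0\}},\{0\},1)$, which is good. At any other vertex, $F_v$ is the product of $AF_u$ over the children $u$ of $v$. A path between two leaves of $T$ is a closed walk in $H$, so if its length is odd, that length is at least $2k+1>2j$. Thus Lemma \ref{lem:good} applies to each factor and each multiplication, and the claim follows by induction.

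With $m=\min L_r$, condition (I) gives
\[
\sum_yF_r(y)\geq\E\bigl[F_r(y_m)/f_m(y_m)\bigr]\geq c'D^{e(H)}N^{1-s}
\]
for some $c'=c'(H,k)>0$. The left side counts the homomorphisms $H\to G$ with $x\mapsto y_0$. Summing over the $N$ choices of $y_0$ and using $s\geq2$, we obtain
\[
\hom(H,G)\geq c'D^{e(H)}N^{2-s}\geq c'\Bigl(\frac n{2t}\Bigr)^{e(H)}n^{v(H)-e(H)}.\qedhere
\]
\end{proof}

\section{Subgraph Counting for the Locally Dense Case}\label{sec:dense}

In a graphon there are no loops to remove. We can then replace the relation $\succeq$ by expectations of logarithms, in the manner of Li and Szegedy \cite{LS}, and lose no constant.

To prove Theorem \ref{thm:KNRS} we may assume $p>0$. Replacing $W$ by $(1-\eps)W+\eps$ and letting $\eps\to0$, we may also assume that $W$ is bounded away from zero. Divide $W$ by $p$. The graphon form of Reiher's lemma \cite[Lemma 2.8]{BSW} then says that
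\begin{equation}\label{eq:copositive}
\iint g(y)W(y,z)g(z)\,dy\,dz\geq\Bigl(\int g\Bigr)^2
\end{equation}
for all bounded $g\geq0$, and our task is to show that $t(H,W)\geq1$. All functions to which we apply a logarithm in this section are bounded and bounded away from zero. Write $WF(y)=\int W(y,z)F(z)\,dz$.

The next lemma takes the place of Lemma \ref{lem:moves}(c). Inequalities of a similar kind, for negative moments, are the main tool of \cite{Adv}.

\begin{lemma}\label{lem:flat}
For every probability density $f$ and every positive function $F$,
\[
\int f\log WF\geq\int f\log(F/f).
\]
\end{lemma}

\begin{proof}
Let $g=\sqrt{fF/WF}$. Since $2g(y)g(z)\leq g(y)^2F(z)/F(y)+g(z)^2F(y)/F(z)$, inequality \eqref{eq:copositive} gives $(\int g)^2\leq\int g^2\,WF/F=1$. By Jensen's inequality,
\[
0\geq2\log\int g\geq2\int f\log\frac gf=\int f\log\frac Ff-\int f\log WF.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:KNRS}]
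Densities multiply over components, so assume that $H$ is connected and has an edge. Put $\deg=W1$ and $\rho=\int\deg\geq1$. Let $y_0,y_1,\dots$ be the stationary Markov chain with initial density $\deg/\rho$ and transition density $W(y,z)/\deg(y)$. By convexity,
\[
\eta:=\E\log\deg(y_i)\geq\log\rho\geq0.
\]
For $i\geq1$ let $f_i$ be the conditional density of $y_i$ given $y_0$, and let $u_i=\E\log f_i(y_i)\geq0$. For a function $F$, which may depend on $y_0$, put $\phi_F(i)=\E\log F(y_i)$. We have
\begin{align*}
WF(y_{i+1})&=f_{i+1}(y_{i+1})\,\E\bigl[F(y_i)\deg(y_i)/f_i(y_i)\bigm|y_0,y_{i+1}\bigr],\\
WF(y_i)&=\deg(y_i)\,\E\bigl[F(y_{i+1})\bigm|y_0,y_i\bigr].
\end{align*}
Applying Jensen's inequality to these identities, and Lemma \ref{lem:flat} to $f_i$, we find for $i\geq1$ that
\begin{equation}\label{eq:rules}
\begin{aligned}
\phi_{WF}(i+1)&\geq\phi_F(i)-u_i+u_{i+1},\\
\phi_{WF}(i)&\geq\phi_F(i+1),\\
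\phi_{WF}(i)&\geq\phi_F(i)-u_i.
\end{aligned}
\end{equation}

Say that $F$ has \textit{level} $m\in\{1,2,\dots,\infty\}$ if $\phi_F(i)\geq0$ for all integers $1\leq i\leq m$, and $\phi_F(m)\geq u_m+\eta$ when $m$ is finite. The constant $1$ has level $\infty$, and $W(y_0,\cdot)=\deg(y_0)f_1$ has level $1$. A product of functions of levels $m$ and $m'$ has level $\min\{m,m'\}$. If $F$ has level $m$, then $WF$ has level $m+1$: the three lines of \eqref{eq:rules} handle time $m+1$, the times before $m$, and time $m$, respectively.

Let $x$ be a feedback vertex. Root each tree of $H-x$, and let $R$ be the set of roots. Define $F_v$ recursively as the product of $WF_u$ over the children $u$ of $v$, with an extra factor $W(y_0,\cdot)$ if $v\sim x$. As $H$ is connected, each $F_r$ with $r\in R$ has a finite level $m$, and therefore
\[
\E\log\int F_r\geq\phi_{F_r}(m)-u_m\geq\eta.
\]
A last application of Jensen's inequality gives
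\[
\log t(H,W)=\log\E\Bigl[\frac{\rho}{\deg(y_0)}\prod_{r\in R}\int F_r\Bigr]\geq\log\rho-\eta+|R|\eta\geq0.\qedhere
\]
\end{proof}

\section{Forbidden Subgraphs}\label{sec:embed}

We now look for an injective copy of $H$. As in \cite{EFRS}, the plan is to show that the levels of a tree in an $H$-free graph contain large independent sets.

Given $D$, a \textit{$(j,\eps)$-tree} in $G$ is a rooted subtree of depth $j$ in which every vertex has at most $D$ children and at least $\eps D^j$ vertices have depth $j$. We call these vertices \textit{tips}. A \textit{branch} is the subtree rooted at a child of the root.

\begin{lemma}\label{lem:tips}
Let $H$ be $2$-connected, with a feedback vertex and girth at least $2k+1$. For $0\leq j\leq k$ and $\eps>0$ there are $c,D_0>0$ such that, if $D\geq D_0$, every $(j,\eps)$-tree in an $H$-free graph has an independent set of at least $cD^j$ tips.
\end{lemma}

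\begin{proof}
We use induction on $j$, the case $j=0$ being trivial. Put $h=v(H)$. At least $\eps D/2$ branches are $(j-1,\eps/2)$-trees. In each of them take the independent set given by induction, and keep only these tips and their ancestors. At least $\eps'D^j$ tips remain, for some constant $\eps'>0$, and tips in the same branch are nonadjacent. Now repeat the following steps for as long as possible.
\begin{enumerate}
\item[(1)] If a vertex of depth $i$ with $0<i<j$ has fewer than $h$ children, delete it and its descendants.
\item[(2)] If the remaining tips adjacent to a tip $y$ lie in fewer than $h$ branches, record these branches for $y$, and delete $y$.
\end{enumerate}

Suppose that some tip survives. We show that the graph then contains $H$. Let $x$ be a feedback vertex, and let $d(v)$ denote distance from $x$ in $H$. By the girth assumption, each $v$ with $1\leq d(v)\leq j$ has a unique neighbor closer to $x$, its parent, and every edge other than these parent edges has both ends at distance at least $j$. The parent edges divide $H-x$ into connected \textit{clusters}. A cluster is either a tree rooted at a neighbor of $x$, or a single vertex with $d(v)>j$. Since $H-x$ is a tree, contracting the clusters leaves a tree.

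Send $x$ to the root. We embed the clusters one at a time, each in its own branch, placing every $v$ at depth $\min\{d(v),j\}$. The first cluster can be embedded greedily because (1) no longer applies. We may order the others so that each is joined to the earlier ones by a single edge $uv$, where $u$ has already been placed at a tip. Because (2) no longer applies, that tip is adjacent to a tip in an unused branch. Place $v$ there. If $d(v)=j$, place its ancestors at the ancestors of this tip, and complete the cluster greedily. This produces a copy of $H$, a contradiction.

So every tip is deleted. Step (1) removes at most $\sum_{0<i<j}D^i\cdot hD^{j-i-1}\leq khD^{j-1}$ tips. For large $D$, at least $\eps'D^j/2$ tips are therefore deleted in step (2). Select each branch independently with probability $1/2$. Retain such a tip if its own branch is selected and none of its recorded branches is. This has probability at least $2^{-h}$. The retained tips are independent, since of two adjacent tips the one deleted first records the branch of the other. Hence we may take $c=2^{-h-1}\eps'$.
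\end{proof}

\begin{proposition}\label{prop:Ramsey}
If $k\geq1$ and $H$ is $2$-connected, with a feedback vertex and girth at least $2k+1$, then $r(H,K_t)=O(t^{1+1/k})$.
\end{proposition}

\begin{proof}
Let $G$ be an $H$-free graph of order $n$ with $\alpha(G)<t$. We may assume that $n/t$ exceeds a large constant, and pass to a $D$-expanding subgraph with $D\geq n/(2t)$. Any vertex is a $(0,1)$-tree. Given a $(j,\eps)$-tree with $j\leq k$, take the independent set $I$ from Lemma \ref{lem:tips}. Keep only $I$ and its ancestors, at most $(k+1)|I|$ vertices in all. Give the vertices of $I$ disjoint sets of $D$ neighbors, and attach those neighbors which are not already in the tree. There are at least $(D-k-1)|I|\geq D|I|/2$ of them, so we obtain a $(j+1,c/2)$-tree.

After $k+1$ steps we conclude that $n=\Omega(D^{k+1})=\Omega((n/t)^{k+1})$. Thus $n=O(t^{1+1/k})$.
\end{proof}

\section{Upper Bounds on the Threshold}\label{sec:upper}

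It remains to construct graphs with small independence number and no short odd cycles.

\begin{theorem}\label{thm:construction}
Let $k\geq1$ and $\eps>0$. For all large $t$ there is a graph $G$ of order at least $t^{1+1/k-\eps}$ with $\alpha(G)<t$ and no odd cycle of length at most $2k+1$.
\end{theorem}

The edges will lie inside the classes of a small number of partitions of the vertex set, as in the framework of \cite{CMMV}. Quadratic invariants, in the spirit of Behrend \cite{Behrend}, exclude the short cycles which use some partition exactly once. A parity condition excludes the other short odd cycles.

We need three tools. The first is a Kakeya-type estimate, proved by the polynomial method of Dvir \cite{Dvir}. Closely related estimates appear in \cite{EOT}.

\begin{lemma}\label{lem:slices}
Let $\mathcal L$ be a set of affine maps $\Fq\to\Fq^N$, and let $\mathcal L(s)$ be the set of their values at $s$. For every $s_0\in\Fq$ and every nonempty $T\subseteq\Fq$,
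\[
\frac1{|T|}\sum_{s\in T}|\mathcal L(s)|\geq\frac12\Bigl(\frac{|T|}{2Nq}\Bigr)^N|\mathcal L(s_0)|.
\]
\end{lemma}

\begin{proof}
Let $b=\lceil|T|/(2N)\rceil$. By averaging, some product of $N$ subsets of $\Fq$ of size $b$ meets $\mathcal L(s_0)$ in a set $P$ with $|P|\geq(b/q)^N|\mathcal L(s_0)|$. Interpolation on this grid gives, for each $p\in P$, a polynomial $\psi_p$ of degree at most $N(b-1)<|T|/2$ which is $1$ at $p$ and $0$ on the rest of $P$.

Suppose that $\sum_{s\in T}|\mathcal L(s)|<|P||T|/2$. By counting dimensions, there are univariate polynomials $c_p$ of degree less than $|T|/2$, not all zero, such that $\sum_pc_p(s)\psi_p(y)=0$ for all $s\in T$ and $y\in\mathcal L(s)$. For each $\gamma\in\mathcal L$, the polynomial $\sum_pc_p(S)\psi_p(\gamma(S))$ has degree less than $|T|$ and vanishes on $T$, so it is zero. These identities persist when we divide the $c_p$ by the largest power of $S-s_0$ dividing all of them. Setting $S=s_0$ and choosing $\gamma$ with $\gamma(s_0)=p$ then gives $c_p(s_0)=0$ for every $p$, a contradiction.
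\end{proof}

\begin{theorem}[Guruswami-Umans-Vadhan {\cite[Theorem 3.3]{GUV}}]\label{thm:GUV}
Let $E\in\mathbb F_Q[Y]$ be irreducible of degree $\nu\geq2$, and let $h,m$ be positive integers. For $u\in\mathbb F_Q$ and $f\in\mathbb F_Q[Y]$ of degree less than $\nu$, put
\[
\xi_u(f)=\bigl((f^{h^i}\bmod E)(u)\bigr)_{0\leq i<m}\in\mathbb F_Q^m.
\]
Every set $B$ of at most $h^m$ such polynomials satisfies $\sum_u|\xi_u(B)|\geq(Q-\nu hm)|B|$.
\end{theorem}

When $Q$ and $h$ are powers of $2$, the maps $\xi_u$ are additive, as Cheraghchi \cite{Che} observed. The last tool is a standard fact about the Hamming cube.

\begin{lemma}\label{lem:cube}
Let $\ell=2k+1$, and let $Z\subseteq\mathbb F_2^b$ consist of the words with fewer than $b/\ell$ zeros. No sum of an odd number, at most $\ell$, of elements of $Z$ is zero. Every set of more than $2^{b-b/(2\ell^2)}$ words contains two whose difference lies in $Z$.
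\end{lemma}

\begin{proof}
Any $\ell$ or fewer elements of $Z$ have a $1$ in a common coordinate, which gives the first claim. Suppose that a nonempty set $\Lambda$ has no difference in $Z$. The Hamming distance to $\Lambda$ is $0$ on $\Lambda$ and at least $b/\ell$ on $\Lambda+(1,\dots,1)$. On one of these two sets it deviates from its mean, in a fixed direction, by at least $b/(2\ell)$. The bounded differences inequality \cite{McD} bounds the probability of a one-sided deviation $\delta$ by $e^{-2\delta^2/b}$. Hence $|\Lambda|\leq2^be^{-b/(2\ell^2)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:construction}]
Fix an integer $w\geq2$, and put $N=kw^2$, $\kappa=4(2k+1)^2$ and $m=3\kappa N$. Let $q$ be a large power of $2$, let $U=\Fq^{w^2}$, and let $\nu=w^2\log_2q$. Choose a power $R$ of $2$ with $2\nu m\leq R<4\nu m$, and put $Q=R^\kappa$ and $h=Q/R$. As $Q^m$ is polylogarithmic in $q$, we may assume that $Q^m\leq q$.

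Identify the additive group of $U$ with the binary polynomials of degree less than $\nu$. Theorem \ref{thm:GUV} gives additive maps $\xi_u:U\to\mathbb F_Q^m$, for $u\in\mathbb F_Q$, such that
\begin{equation}\label{eq:condense}
\frac1Q\sum_u|\xi_u(B)|\geq\frac{h^m}2\qquad\text{whenever }B\subseteq U\text{ and }|B|\geq h^m.
\end{equation}
View $\mathbb F_Q^m$ additively as a binary cube, with the set $Z$ of Lemma \ref{lem:cube}. Any subset of size greater than $Q^mR^{-2m}=h^mQ^{-3N}$ has a difference in $Z$. Partition $\Fq$ into sets $T_u$, $u\in\mathbb F_Q$, of size $q/Q$, and write $\xi^s=\xi_u$ for $s\in T_u$.

Choose an $\Fq$-bilinear map $\beta:U\times U\to\Fq^{3w}$ which does not vanish on the product of any two $w$-dimensional subspaces. A random map fails with probability at most $q^{2w^3}q^{-3w^3}<1$, so such a map exists.

\medskip\noindent\textit{The graph.}
By the pigeonhole principle there is a set $X$ of tuples $x=(x_0,\dots,x_k)\in U^{k+1}$, with
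\begin{equation}\label{eq:order}
|X|\geq q^{(k+1)w^2-3w(k+1)^2},
\end{equation}
on which each of the values $\beta(x_i,x_{i'})$, $0\leq i,i'\leq k$, is constant. Let $G$ have vertex set $X$. Join $x$ and $x'$ if there are $s\in\Fq$ and $y\in U$ such that
\[
x'-x=(y,sy,\dots,s^ky),\qquad\xi^s(y)\in Z,
\]
and at least one of $\beta(x_0,y)$, $\beta(x_0',y)$ is nonzero. This relation is symmetric because the characteristic is $2$. It forces $y\neq0$, so the edge determines its \textit{color} $s$ and its \textit{step} $y$.

For a polynomial $f=\sum f_iS^i$ of degree at most $k$, write $x(f)=\sum f_ix_i$. Along an edge we have $x'(f)=x(f)+f(s)y$. Moreover, for any two such polynomials, $\beta(x(g),x(f))$ is the same for all $x\in X$.

\medskip\noindent\textit{Odd cycles.}
Consider a cycle of length at most $2k+1$. Suppose that a color $s$ occurs on it exactly once, on an edge $xx'$ with step $y$ and $\beta(x_0,y)\neq0$. Some vertex $z$ divides the rest of the cycle into two paths of length at most $k$. Let $g$ be the product of $S-s'$ over the colors $s'$ on the path from $x$ to $z$, and define $f$ in the same way for the path from $x'$ to $z$. Then $z(g)=x(g)$, $z(f)=x'(f)$ and $f(s)g(s)\neq0$. Consequently
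\[
f(s)\,\beta(x(g),y)=\beta(z(g),z(f))-\beta(x(g),x(f))=0.
\]
For $g^*=g-g(s)$ we have $x'(g^*)=x(g^*)$, so also
\[
\beta(x(g^*),y)=\beta(x'(g^*),x'(1))-\beta(x(g^*),x(1))=0.
\]
Since $x(g)-x(g^*)=g(s)x_0$, these equations give $\beta(x_0,y)=0$, a contradiction.

So each color on the cycle occurs at least twice, and there are at most $k$ colors. If the cycle is odd, some color $s$ occurs an odd number of times. Let $f$ be the product of $S-s'$ over the other colors. Following $x(f)$ around the cycle shows that the steps of color $s$ sum to zero. Applying $\xi^s$ contradicts Lemma \ref{lem:cube}.

\medskip\noindent\textit{Independent sets.}
Define $\pi_s(x)=(x_1-sx_0,\dots,x_k-sx_{k-1})\in\Fq^N$, which is an affine function of $s$. We have $\pi_s(x)=\pi_s(x')$ exactly when $x'-x=(y,sy,\dots,s^ky)$ with $y=x'_0-x_0$. In particular, $x\mapsto x_0$ is injective on each fiber of $\pi_s$.

Suppose that $I$ is independent and $|I|>q^{N+w+2}$. A \textit{cell} is a set
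\[
\{x\in I:\pi_s(x)=p,\ \xi^s(x_0)=z\}\qquad(s\in\Fq,\ p\in\Fq^N,\ z\in\mathbb F_Q^m).
\]
There are at most $q^{N+2}$ cells. Repeatedly remove from $I$ any nonempty cell with fewer than $q^w$ elements. Each cell is removed at most once, so $I$ remains nonempty. Afterwards every nonempty cell, and hence every nonempty fiber of any $\pi_s$ in $I$, has at least $q^w\geq h^m$ elements.

Choose $s_0$ to maximize $K=|\pi_{s_0}(I)|$, and apply \eqref{eq:condense} to each of the $K$ fibers. For some $u$, the sets $I_z=\{x\in I:\xi_u(x_0)=z\}$ then satisfy $\sum_z|\pi_{s_0}(I_z)|\geq Kh^m/2$. Apply Lemma \ref{lem:slices} with $T=T_u$ to each $I_z$, and sum over $z$. Since $Q>\max\{2N,4\}$, some $s\in T_u$ satisfies
\[
\sum_z|\pi_s(I_z)|\geq\frac{Kh^m}{4(2NQ)^N}>Kh^mQ^{-3N}.
\]
As $|\pi_s(I)|\leq K$, some fiber of $\pi_s$ meets more than $h^mQ^{-3N}$ of the sets $I_z$. This fiber therefore contains nonempty cells $B$ and $B'$ whose labels differ by an element of $Z$.

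Any $x\in B$ and $x'\in B'$ are nonadjacent, so $\beta(x_0,x_0'-x_0)=0$. Thus $\beta(x_0,x_0')=\beta(x_0,x_0)$ is constant on $B\times B'$. Let $V$ be the span of the differences of the vectors $x_0$ with $x\in B$, and define $V'$ from $B'$ in the same way. Then $\beta$ vanishes on $V\times V'$. But both spaces have at least $q^w$ elements, contrary to the choice of $\beta$. We conclude that
\begin{equation}\label{eq:alpha}
\alpha(G)\leq q^{kw^2+w+2}.
\end{equation}

The ratio of the exponents in \eqref{eq:order} and \eqref{eq:alpha} tends to $1+1/k$ as $w\to\infty$. Take $w$ large in terms of $k$ and $\eps$, and let $q$ be the largest power of $2$ with $q^{kw^2+w+2}<t$.
\end{proof}

We can now complete the proofs of the two remaining main theorems.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Each block is a vertex, an edge, or $2$-connected. Blocks of the first two kinds are $1$-abundant. Theorems \ref{thm:BM} and \ref{thm:count}, together with Proposition \ref{prop:glue}(i), give the following. If $H$ contains a triangle, it is $(\omega(H)-1)$-abundant. If $H$ has odd girth $2k+1\geq5$, it is $(1+1/k)$-abundant. If $H$ is bipartite, it is $(1+1/k)$-abundant for every $k$. By Remark \ref{rmk:abundant}, this proves the lower bounds on $a_0(H)$ and the last assertion of the theorem.

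If $H$ has odd girth $2k+1$, it has no homomorphism to the graphs of Theorem \ref{thm:construction}. Then \eqref{eq:RS} forces $a\leq k/(k+1)$. If $s=\omega(H)\geq3$, the $K_s$-free graphs given by Theorem \ref{thm:Bradac} force $a\leq1/(s-1)$ in the same way. Finally, $a_0(H)\leq1$ by definition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Ramsey}]
The upper bound follows from Propositions \ref{prop:glue}(ii) and \ref{prop:Ramsey}, since $r(K_2,K_t)=t$. If $H$ contains $C_{2k+1}$, Theorem \ref{thm:construction} gives the lower bound.
\end{proof}

\section{Concluding Remarks}

For the graphs $H$ of Theorem \ref{thm:main}, we now know exactly how far, in the exponent, a small count of $H$ can be used to force a large code in a general metric space. The answer depends only on the odd girth and the clique number of $H$. We have not classified the Ramsey-Sidorenko graphs, and our methods leave the following questions open.

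\begin{enumerate}
\item Odd wheels: The join bound of \cite{WA} and Theorem \ref{thm:main} give $a_0(K_1\vee C_{2k+1})\geq k/(2k+1)$. Equality holds for $k=1$. Does it hold for all $k$?
\item Injective counts: Theorem \ref{thm:count} counts homomorphisms, while Theorem \ref{thm:Ramsey} finds a single copy. For $k\geq2$ and large $C$, does every graph of order $n\geq Ct^{1+1/k}$ and independence number at most $t$ contain $\Omega((n/t)^{2k+1})$ copies of $C_{2k+1}$?
\item Series-parallel graphs: A graph with a feedback vertex has no $K_4$ minor. Do the conclusions of Theorems \ref{thm:main} and \ref{thm:KNRS} hold for all graphs with no $K_4$ minor?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{WA}
L.~Waite and N.~Aydin,
\newblock Combinatorial bounds for codes over metric spaces: Ramsey-Sidorenko thresholds and subgraph counts,
\newblock arXiv:2607.27098, 2026.

\bibitem{BM}
T.~Bohman and D.~Mubayi,
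\newblock Independence number of graphs with a prescribed number of cliques,
\newblock arXiv:1801.01091, 2018.

\bibitem{Post}
L.~Post,
\newblock Counting cliques in graphs with small independence number,
\newblock arXiv:2608.02279, 2026.

\bibitem{Bradac}
D.~Brada\v{c},
\newblock Off-diagonal Ramsey numbers,
\newblock arXiv:2605.28793, 2026.

\bibitem{KNRS}
Y.~Kohayakawa, B.~Nagle, V.~R\"odl, and M.~Schacht,
\newblock Weak hypergraph regularity and linear hypergraphs,
\newblock \emph{Journal of Combinatorial Theory, Series B} \textbf{100} (2010), 151--160.

\bibitem{BSW}
D.~Brada\v{c}, B.~Sudakov, and Y.~Wigderson,
\newblock Counting subgraphs in locally dense graphs,
\newblock arXiv:2406.12418, 2024.

\bibitem{MS}
T.~S. Motzkin and E.~G. Straus,
\newblock Maxima for graphs and a new proof of a theorem of Tur\'an,
\newblock \emph{Canadian Journal of Mathematics} \textbf{17} (1965), 533--540.

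\bibitem{Reiher}
C.~Reiher,
\newblock Counting odd cycles in locally dense graphs,
\newblock \emph{Journal of Combinatorial Theory, Series B} \textbf{105} (2014), 1--5.

\bibitem{JLee}
J.~Lee,
\newblock On some graph densities in locally dense graphs,
\newblock \emph{Random Structures \& Algorithms} \textbf{58} (2021), 322--344.

\bibitem{Adv}
Some advances on the Kohayakawa-Nagle-R\"odl-Schacht conjecture,
\newblock arXiv:2612.09732, 2026.

\bibitem{HLee}
H.~Lee,
\newblock Counting cographs in locally dense graphs,
\newblock arXiv:2610.13820, 2026.

\bibitem{EFRS}
P.~Erd\H{o}s, R.~J. Faudree, C.~C. Rousseau, and R.~H. Schelp,
\newblock On cycle-complete graph Ramsey numbers,
\newblock \emph{Journal of Graph Theory} \textbf{2} (1978), 53--64.

\bibitem{LZ}
Y.~Li and W.~Zang,
\newblock The independence number of graphs with a forbidden cycle and Ramsey numbers,
\newblock \emph{Journal of Combinatorial Optimization} \textbf{7} (2003), 353--359.

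\bibitem{Sudakov}
B.~Sudakov,
\newblock A note on odd cycle-complete graph Ramsey numbers,
\newblock \emph{Electronic Journal of Combinatorics} \textbf{9} (2002), Note 1.

\bibitem{CMMV}
D.~Conlon, S.~Mattheus, D.~Mubayi, and J.~Verstra\"ete,
\newblock Ramsey numbers and the Zarankiewicz problem,
\newblock \emph{Bulletin of the London Mathematical Society} \textbf{56} (2024), 2014--2023.

\bibitem{CJMPS}
M.~Campos, M.~Jenssen, M.~Michelen, F.~Pfender, and J.~Sahasrabudhe,
\newblock A polynomial improvement for the odd cycle-complete Ramsey numbers,
\newblock arXiv:2511.10641, 2025.

\bibitem{LS}
J.~L.~X. Li and B.~Szegedy,
\newblock On the logarithmic calculus and Sidorenko's conjecture,
\newblock arXiv:1107.1153, 2011.

\bibitem{Behrend}
F.~A. Behrend,
\newblock On sets of integers which contain no three terms in arithmetical progression,
\newblock \emph{Proceedings of the National Academy of Sciences} \textbf{32} (1946), 331--332.

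\bibitem{Dvir}
Z.~Dvir,
\newblock On the size of Kakeya sets in finite fields,
\newblock \emph{Journal of the American Mathematical Society} \textbf{22} (2009), 1093--1097.

\bibitem{EOT}
J.~S. Ellenberg, R.~Oberlin, and T.~Tao,
\newblock The Kakeya set and maximal conjectures for algebraic varieties over finite fields,
\newblock \emph{Mathematika} \textbf{56} (2010), 1--25.

\bibitem{GUV}
V.~Guruswami, C.~Umans, and S.~Vadhan,
\newblock Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes,
\newblock \emph{Journal of the ACM} \textbf{56} (2009), Article 20.

\bibitem{Che}
M.~Cheraghchi,
\newblock \emph{Applications of Derandomization Theory in Coding},
\newblock Ph.D. thesis, EPFL, 2010.

\bibitem{McD}
C.~McDiarmid,
\newblock On the method of bounded differences,
\newblock in \emph{Surveys in Combinatorics, 1989}, Cambridge University Press, 1989, 148--188.

\end{thebibliography}
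\end{document}
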